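\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\LARGE Memory and limit laws of transformations of linear processes at the boundary of stationarity}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip\textbf{Abstract}
\end{center}

We study transformations $K(X_n)$ of linear processes which start at time zero and have coefficients $\kappa i^{-1/2}+\mathcal O(i^{-3/2})$, such as the Type II FARIMA$(p,1/2,q)$ processes. This case lies between the stationary and non-stationary cases of Dittmann and Granger (2002) and Sang and Sang (2017). Let $K$ be any non-constant measurable function of polynomial growth, and let the innovations have enough moments and a zero-free, polynomially decaying characteristic function. We show that the power rank is replaced by the spectral gap $\rho$, the distance from the origin to the support of the Fourier transform of $K'$. With $\omega=\kappa\rho$, the partial sums of $K(X_n)$ have variance $n^{1+2\tilde d+o(1)}$, where $\tilde d=\frac12\max(1-\omega^2,0)$. So the memory can depend on the scale of the innovations. If $\omega>1$, the standardized partial sums converge to Brownian motion. If $\omega<1$, we find all their limit points along a set of sample sizes of logarithmic density one. These are real projections of an imaginary multiplicative chaos when $\omega>0$, and combinations of a single and a double Wiener integral when $\omega=0$. For periodic functions and call options no sample size has to be excluded.\\

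\noindent Key words and phrases: linear process, long memory, multiplicative chaos, non-central limit theorem, nonlinear transformation, spectral gap, $1/f$ noise\\

\noindent\textit{MSC 2020 subject classification}: 62M10, 60F17, 60G18

\section{Introduction}
Let
\begin{equation}\label{lp}
X_n=\sum_{i=0}^{n-1}a_i\varepsilon_{n-i},\qquad a_0\ne0,\qquad a_i=\kappa i^{-1/2}+\mathcal O(i^{-3/2}),
\end{equation}
where $\kappa>0$ and $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. with mean $0$ and variance $1$. The main example is the Type II FARIMA$(p,1/2,q)$ process
$$\phi(B)(1-B)^{1/2}X_n=\sigma\theta(B)\{\varepsilon_nI(n\ge1)\}.$$
Here $B$ is the backward shift, $\sigma>0$, $\theta(1)>0$, and $\phi$ has no zero in the closed unit disk. In this example $\kappa=\sigma\theta(1)/(\sqrt\pi\,\phi(1))$. The variance of $X_n$ grows like $\kappa^2\log n$, so the process only just fails to be asymptotically stationary. It is the time series model of $1/f$ noise. Values of $d$ near $1/2$ are often found for inflation and realized volatility; see the references in Duffy and Kasparis (2021).

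We ask how much memory survives a nonlinear transformation $K$. Put
$$S_n=\sum_{t=1}^n[K(X_t)-\E K(X_t)].$$
Since $K(X_n)$ is not stationary, we measure memory through $S_n$: the series has \emph{memory parameter} $\tilde d$ if $\Var S_n=n^{1+2\tilde d+o(1)}$. For a stationary series with spectral density of order $|\lambda|^{-2\tilde d}$ at the origin and $|\tilde d|<1/2$, this is the usual parameter.

For stationary FARIMA processes with $0<d<1/2$ the answer is governed by an integer $k$, the Hermite rank or power rank of $K$. When $k(1-2d)<1$, the new parameter is
\begin{equation}\label{rank}
\tilde d=1/2-k(1/2-d).
\end{equation}
Dittmann and Granger (2002) obtained this for Gaussian processes. Sang and Sang (2017) obtained it for non-Gaussian ones under moment and smoothness conditions. The corresponding limit laws are Hermite processes and, when $k(1-2d)>1$, Brownian motion (Dobrushin and Major, 1979; Taqqu, 1979; Breuer and Major, 1983; Ho and Hsing, 1997; Wu, 2006). For $1/2<d<1$, Sang and Sang (2017) showed that the square keeps the parameter $d$, and they left general transformations of non-stationary processes open. Their theorems do not cover $d=1/2$. At that value, Duffy and Kasparis (2021) proved laws of large numbers for additive and kernel functionals, and Ould Haye and Philippe (2026) studied the sample mean and the discrete Fourier transforms of the process itself.

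As $d\uparrow1/2$, the right side of (\ref{rank}) tends to $1/2$ for every $k$. One may therefore expect that no transformation changes the memory of (\ref{lp}). This is false. Under Condition \ref{cond} below, which asks for no smoothness of $K$, we prove that
$$\tilde d=\tfrac12(1-\kappa^2\rho^2)^+,$$
where $\rho$ is the lowest frequency present in $K'$. We also find the limit laws. They are Brownian when $\kappa\rho>1$. When $\kappa\rho<1$, and outside a set of sample sizes of logarithmic density zero, they belong to one explicit two-dimensional family.

For $0<\kappa\rho<1$ this family comes from imaginary Gaussian multiplicative chaos. For a pure exponential of a log-correlated Gaussian field, the chaos and its transition to white noise are known from Lacoin, Rhodes and Vargas (2015) and Junnila, Saksman and Webb (2020). Real chaos for fractional fields with Hurst index zero was studied by Forde et al. (2022) and Hager and Neuman (2022), and for sums of independent non-Gaussian fields by Junnila (2020). The point of the present paper is that $K$ is general. Its Fourier transform may be an irregular distribution with no leading term, so that there is no expansion to start from. We use the projection method of Ho and Hsing (1997) and Wu (2006), and replace their expansion by a growth lemma for analytic functions in a half-plane.

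We write $x^+=\max(x,0)$, $[x]$ for the integer part, $\ii=\sqrt{-1}$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|=\|\cdot\|_2$. The letter $N$ denotes a standard normal variable, $W$ a standard Brownian motion, and $\Rightarrow$ weak convergence in $D[0,1]$. The positive constants $C$ and $c$ may change from line to line. Terms $o(1)$ are uniform in the running indices.

Section \ref{main} states the results. Section \ref{app} applies them to periodic transformations and option processes. Section \ref{proof} contains the proofs.

\section{Transformations of processes with $d=1/2$}\label{main}
Let $\varphi(\xi)=\E e^{\ii\xi\varepsilon_1}$ and $K_n(x)=\E K(x+X_n)$, with $K_0=K$. All results use the following condition.

\begin{condition}\label{cond}
The process is given by (\ref{lp}). The real Borel function $K$ is not almost everywhere constant. For some integer $r\ge0$, $|K(x)|\le C(1+|x|)^r$ and $\E|\varepsilon_1|^{2r+3}<\infty$. The function $\varphi$ has no real zero, and $\varphi(\xi)=\mathcal O(|\xi|^{-c})$ as $|\xi|\to\infty$ for some $c>0$.
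\end{condition}
The condition allows normal, Laplace and centered gamma innovations, and Student $t$ innovations with more than $2r+3$ degrees of freedom.

\begin{definition}
The spectral gap $\rho$ of $K$ is the distance from $0$ to the support of the Fourier transform of the tempered distribution $K'$. We put $\omega=\kappa\rho$.
\end{definition}
The gap is finite because $K'\neq0$. Our first theorem gives the memory parameter.

\begin{theorem}\label{thm1}
Under Condition \ref{cond},
$$\lim_{n\to\infty}\frac{\log\Var S_n}{\log n}=1+2\tilde d,\qquad \tilde d=\tfrac12(1-\omega^2)^+.$$
If $\omega>1$, then also $\sum_{h\ge0}|\Cov(K(X_t),K(X_{t+h}))|\le C(\log 2t)^r$ for all $t\ge1$.
\end{theorem}
Thus every such $K$ has a memory parameter, and none produces antipersistence. The memory of $X_n$ is preserved if and only if $\rho=0$.

To describe the limit laws for $\omega<1$, let
$$G_\eta(y)=\int_0^{(y-\eta)^+}(y-z)^{-1/2}\,dW(z),\qquad f_1(x)=\frac{\sin\omega x}{\omega},\qquad f_2(x)=\frac{1-\cos\omega x}{\omega^2}.$$
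For $\omega=0$ we read $f_1(x)=x$ and $f_2(x)=x^2/2$. Define
\begin{equation}\label{Z}
Z_j(u)=\lim_{\eta\downarrow0}\eta^{-\omega^2/2}\int_0^u\{f_j(G_\eta(y))-\E f_j(G_\eta(y))\}\,dy,\qquad j=1,2.
\end{equation}
We check in Section \ref{pf2} that the limits exist in $L^2$ and are uncorrelated, non-degenerate and continuous. By Brownian scaling they are self-similar with index $1-\omega^2/2=\tilde d+1/2$. If $\omega=0$, then $Z_1(u)=2\int_0^u(u-z)^{1/2}dW(z)$ and $Z_2$ is a double Wiener integral. If $\omega>0$, then
$$M_\omega=\ii\omega Z_1-\omega^2Z_2$$
is the centered imaginary chaos of the log-correlated field $\lim_{\eta\downarrow0}G_\eta$, with weight $y^{-\omega^2/2}$. It has a component in every Wiener chaos of positive order.

The function $K_n$ is twice differentiable for large $n$. Put
$$c_{1,n}=\kappa K_n'(0),\qquad c_{2,n}=\kappa^2K_n''(0),\qquad b_n=(c_{1,n}^2+c_{2,n}^2)^{1/2}.$$
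A set $\mathcal N\subset\mathbb N$ has logarithmic density one if $\sum_{n\le x,\,n\notin\mathcal N}1/n=o(\log x)$.

\begin{theorem}\label{thm2}
Assume Condition \ref{cond} and $\omega<1$. There is a set $\mathcal N$ of logarithmic density one such that, as $n\to\infty$ in $\mathcal N$,
\begin{equation}\label{bn}
b_n=n^{-\omega^2/2+o(1)},\qquad c\,n^2b_n^2\le\Var S_n\le C\,n^2b_n^2 .
\end{equation}
Along every sequence in $\mathcal N$ on which $(c_{1,n},c_{2,n})/b_n\to(\alpha_1,\alpha_2)$,
$$\frac{S_{[nu]}}{nb_n}\Rightarrow\alpha_1Z_1(u)+\alpha_2Z_2(u).$$
\end{theorem}
Since the unit circle is compact, this describes all limit points along $\mathcal N$. In the stationary case the first non-vanishing derivative of the smoothed transformation dominates the others. Here, if $\omega>0$, infinitely many derivatives contribute, but the first two determine the rest.

\begin{remark}
In general $\mathcal N$ cannot be replaced by $\mathbb N$. Take normal innovations and $K(x)=\operatorname{sgn}(x)\cos\log|x|$. With $s^2=\Var X_n$ we have $K_n''(0)=0$ and $K_n'(0)=s^{-1}\re(s^{\ii}\,\E|N|^{1+\ii})$, where $\E|N|^{1+\ii}\ne0$. So $b_n\ge c(\log n)^{-1/2}$ infinitely often, while $b_n=\mathcal O(1/n)$ at the infinitely many sign changes of $K_n'(0)$. Hence (\ref{bn}) fails along $\mathbb N$.
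\end{remark}

For $\omega>1$ no exceptional set is needed, and the limit is never degenerate.

\begin{theorem}\label{thm3}
Assume Condition \ref{cond} and $\omega>1$. Then $S_{[nu]}/\sqrt{\Var S_n}\Rightarrow W(u)$ as $n\to\infty$.
\end{theorem}

\begin{remark}
At $\omega=1$, Theorem \ref{thm1} gives $\tilde d=0$, but we do not determine the limit law. We also do not treat Type I processes.
\end{remark}

\section{Application in periodic and option processes}\label{app}
Let $K$ have period $\Delta$ and Fourier series $\sum_k\hat K_ke^{2\pi\ii kx/\Delta}$. Let $k_0$ be the smallest positive integer with $\hat K_{k_0}\neq0$. Then $\rho=2\pi k_0/\Delta$.

\begin{corollary}\label{cor1}
Assume Condition \ref{cond} with $K$ periodic and $\omega<1$. Then $A_\rho=\lim_n n^{\omega^2/2}\E e^{\ii\rho X_n}$ exists and is not zero, and along all integers
$$n^{-1+\omega^2/2}S_{[nu]}\Rightarrow2\re\{\hat K_{k_0}A_\rho M_\omega(u)\}.$$
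\end{corollary}

Consider a FARIMA$(0,1/2,0)$ process driven by $\sigma\varepsilon_n$, with $\varepsilon_n$ as in Condition \ref{cond} for $r=0$. Then $\sin X_n$ has memory parameter $\frac12(1-\sigma^2/\pi)^+$. Increasing the noise level alone moves this series from long memory to short memory. The error made by rounding $X_n$ to a grid of width $\Delta$ has parameter $\frac12(1-4\pi\sigma^2/\Delta^2)^+$. This is positive exactly when $\Delta>2\sqrt\pi\,\sigma$.

Call and put payoffs behave differently.

\begin{corollary}\label{cor2}
Assume Condition \ref{cond}. If $K$ is monotone, convex or a polynomial, then $\tilde d=1/2$. For the call option $K(x)=(x-x_*)^+$ with any fixed strike $x_*$, along all integers
$$n^{-1}S_{[nu]}\Rightarrow\kappa\int_0^u(u-z)^{1/2}\,dW(z).$$
\end{corollary}

\section{Proofs}\label{proof}
Replacing $a_i$ by $a_i/\kappa$ and $K(x)$ by $K(\kappa x)$, we assume $\kappa=1$. Then $\omega=\rho$. Let $\F_j=\sigma(\varepsilon_1,\dots,\varepsilon_j)$, which is trivial for $j\le0$, and let $\Pj_j=\E(\cdot|\F_j)-\E(\cdot|\F_{j-1})$. For $0\le L\le t$ put
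$$X_{t,L}=\sum_{L\le i<t}a_i\varepsilon_{t-i},\qquad\text{so that}\qquad\E(K(X_t)|\F_{t-L})=K_L(X_{t,L}).$$
For $L\ge1$ we have $\Var X_{t,L}=\log(t/L)+\mathcal O(1/L)$. The Marcinkiewicz--Zygmund inequality gives $\|X_{t,L}\|_{2r+3}\le C\|X_{t,L}\|$.

We record three elementary facts. A tilde means that the innovations are replaced by independent standard normal variables. Let $Y=X_{t,l}$ and $Y'=X_{t',l'}$ with $l,l'\ge L\ge1$ and $t,t'\le n$. If the third-order partial derivatives of $\Psi$ are bounded by $M(1+|x|+|y|)^{2r}$, then
\begin{equation}\label{lind}
|\E\Psi(Y,Y')-\E\Psi(\tilde Y,\tilde Y')|\le CM(\log2n)^rL^{-1/2}.
\end{equation}
This is Lindeberg's argument: replace one innovation at a time, use Taylor's formula, and note that $\sum_{i\ge L}|a_i|^3\le CL^{-1/2}$. Next, a comparison of normal densities gives
\begin{equation}\label{dens}
\E f(\sqrt{s'}N)\le\sqrt{s/s'}\;\E f(\sqrt sN),\qquad f\ge0,\quad0<s'\le s.
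\end{equation}
Finally, for some $c_0\in(0,1/2)$,
\begin{equation}\label{cf}
|\varphi(\xi)|\le(1+\xi^2)^{-c_0},\qquad\xi\in\mathbb R.
\end{equation}
This holds near $0$ because the variance is $1$, near infinity by assumption, and in between because the law is not lattice.

\subsection{The smoothed transformation}
Write $|f|_*=\sup_x|f(x)|(1+|x|)^{-r}$. For $0\le h<L$ let $J_{L,h}(x)=\E[\varepsilon_{L-h}K(x+X_L)]$. The first lemma compares $K_L'$ with a solution of the heat equation at time $\log L$.

\begin{lemma}\label{heat}
There is a compactly supported distribution $T$, whose support is at distance $\rho$ from $0$, such that $g(z,x)=\langle T,e^{\ii\xi x-z\xi^2/2}\rangle$ is real for real $z,x$ and
\begin{equation}\label{g1}
|\partial_x^kg(z,\cdot)|_*\le C_k(1+|z|)^{r+1}e^{-\rho^2\re z/2},\qquad\re z\ge0,\quad k\ge0.
\end{equation}
Let $L$ be large, let $\tau$ be real with $|\tau-\log L|\le1$, and put $e_{L,\tau}=L^{-1/2}+|\tau-\log L|$. Then $K_L\in C^2$ and
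\begin{align}
|K_L^{(k+1)}-\partial_x^kg(\tau,\cdot)|_*&\le C(\log L)^{r+1}L^{-\rho^2/2}e_{L,\tau},\qquad k=0,1,\label{g2}\\
|J_{L,h}-a_hg(\tau,\cdot)|_*&\le C(\log L)^{r+1}L^{-\rho^2/2}(a_h^2+|a_h|e_{L,\tau}+L^{-2}).\label{g3}
\end{align}
\end{lemma}

\noindent{\bf Proof.} If $m(\xi)=\int e^{\ii\xi y}\mu(dy)$ with $\int(1+|y|)^r|\mu|(dy)<\infty$, write $m(D)K(x)=\int K(x+y)\mu(dy)$. By the Cauchy--Schwarz inequality and Plancherel's theorem, every $m$ in the Sobolev space $H^{r+1}$ has this form, $m(D)K$ is continuous, and
\begin{equation}\label{sob}
|m(D)K|_*\le C\|m\|_{H^{r+1}}.
\end{equation}
We have $K_L=\Phi_L(D)K$, where $\Phi_L(\xi)=\prod_{i<L}\varphi(a_i\xi)$. The multiplier of $J_{L,h}$ is obtained by replacing the factor $\varphi(a_h\xi)$ by $-\ii\varphi'(a_h\xi)$.

\emph{High frequencies.} Fix $\Xi>\rho$ with $c_0\Xi^2/2\ge r+3+\rho^2/2$. Let $\chi$ be smooth, real and even, equal to $1$ on $[-\Xi,\Xi]$ and supported in $(-2\Xi,2\Xi)$. A derivative of order at most $r+1$ of either multiplier is a sum of $\mathcal O(L^{r+1})$ products. In each product at most $r+2$ factors are altered, and these are bounded. Apply (\ref{cf}) to the other factors, noting that $a_i^2\ge1/(2i)$ for large $i$. A fixed number of them give $C(1+\xi^2)^{-2}$. For $|\xi|\ge\Xi$ the rest give $CL^{-c_0\Xi^2/2}$. Hence either multiplier times $(1-\chi)\xi^k$, $k\le2$, has $H^{r+1}$ norm $\mathcal O(L^{-\rho^2/2-2})$.

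\emph{Low frequencies.} The function $\varphi(y)e^{y^2/2}-1$ and its first two derivatives vanish at $0$. So $\varphi(a_i\xi)e^{a_i^2\xi^2/2}=1+\mathcal O(|a_i|^3)$ in the Banach algebra $C^{r+1}[-2\Xi,2\Xi]$. Also $\sum_{i<L}a_i^2-\log L$ converges at the rate $1/L$. Therefore, in this algebra,
\begin{equation}\label{A}
L^{\xi^2/2}\Phi_L(\xi)=A(\xi)+\mathcal O(L^{-1/2}).
\end{equation}
The limit $A$ has no zero because $\varphi$ has none, and $A(-\xi)=\overline{A(\xi)}$. Moreover $-\ii\varphi'(y)/\varphi(y)=\ii y\lambda(y)$ with $\lambda\in C^{r+1}$ and $\lambda(0)=1$. So $\lambda(a_h\xi)=1+\mathcal O(|a_h|)$ in the same algebra.

We claim that, for $m\in C^{r+1}$ supported in $[-2\Xi,2\Xi]$ and $\re z\ge0$,
\begin{equation}\label{gap}
|(\xi me^{-z\xi^2/2})(D)K|_*\le C\|m\|_{C^{r+1}}(1+|z|)^{r+1}e^{-\rho^2\re z/2}.
\end{equation}
For $\rho=0$ this follows from (\ref{sob}). Let $\rho>0$. By the definition of $\rho$ and mollification, $(\xi m_1)(D)K=0$ whenever $m_1\in C^{r+1}$ has compact support in $(-\rho,\rho)$. Put $\delta=\rho/(2+|z|)$. We may thus multiply $m$ by a cutoff which is $0$ for $|\xi|\le\rho-\delta$, is $1$ for $|\xi|\ge\rho-\delta/2$, and has $l$th derivative $\mathcal O(\delta^{-l})$. On its support $|e^{-z\xi^2/2}|\le e^{\rho^2}e^{-\rho^2\re z/2}$. Now (\ref{sob}) gives (\ref{gap}).

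Define $g(z,\cdot)=(\ii\xi\chi Ae^{-z\xi^2/2})(D)K$, and let $T$ be the Fourier transform of $g(0,\cdot)$ divided by $2\pi$. On $(-\Xi,\Xi)$ we can divide by $\chi A$, so there $T$ has the same support as the Fourier transform of $K'$. Estimate (\ref{g1}) is a case of (\ref{gap}). For $\tau=\log L$, estimates (\ref{g2}) and (\ref{g3}) follow from (\ref{A}), (\ref{gap}) and the high frequency bound. For other $\tau$ use $\partial_zg=\frac12\partial_x^2g$ and (\ref{g1}). \hfill$\Box$\\

Put $g_k(z)=\partial_x^kg(z,0)$. These functions are entire, and $g_{k+2}=2g_k'$. For real $v$ and $s\ge0$ we have $\E\,\partial_x^kg(v-s,x+\sqrt sN)=\partial_x^kg(v,x)$. Let $(Y,Y')$ be centered normal with variances $s,s'$ and covariance $\gamma$. The Hermite expansion then gives
\begin{equation}\label{F}
\E[g(v-s,Y)g(v-s',Y')]=F_v(\gamma):=\sum_{k\ge0}\frac{\gamma^k}{k!}\,g_k(v)^2.
\end{equation}

\begin{lemma}\label{crude}
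Let $p=2+1/(r+1)$ and $\psi(h)=(h+1)^{-(1+\rho^2)/2}\log^{r+1}(h+2)$. For $j\ge1$, $h\ge0$ and $x\in\mathbb R$,
$$\|\Pj_jK(x+X_{j+h})\|_p\le C(1+|x|)^r(\log2j)^{r/2}\psi(h).$$
\end{lemma}

\noindent{\bf Proof.} For bounded $h$ this follows from the growth of $K$. With $Y=x+X_{j+h,h+1}$,
\begin{equation}\label{proj}
\Pj_jK(x+X_{j+h})=\Pj_j\{K_h(Y+a_h\varepsilon_j)-K_h(Y)\}.
\end{equation}
For large $h$ the difference is at most $|a_h\varepsilon_j|\,|K_h'|_*(1+|Y|+|\varepsilon_j|)^r$. Now use (\ref{g1}), (\ref{g2}), $\Var Y\le C\log2j$ and $p(r+1)=2r+3$. \hfill$\Box$

\subsection{A growth lemma}
Lemma \ref{heat} gives only upper bounds. Lower bounds will come from the entire function
$$U(z)=e^{\rho^2z/2}\{g_0(z)+\ii g_1(z)\}.$$
Since $g_0$ and $g_1$ are real on the real line, $e^{\rho^2z/2}g_0(z)$ and $e^{\rho^2z/2}g_1(z)$ are fixed linear combinations of $U(z)$ and $\overline{U(\bar z)}$. The next two lemmas adapt classical ideas: the estimate for logarithmic derivatives of Macintyre and Fuchs (1940), and regular growth outside an exceptional set as in Hayman (1956).

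\begin{lemma}\label{poly}
Let $P$ be a complex polynomial of degree $k$ and let $\delta>0$. For all real $v$ outside a set of measure at most $Ck/\delta$, with $C$ absolute,
$$|P(v+w)|\le e^{\delta|w|}|P(v)|\qquad\text{for all }w\in\mathbb C.$$
\end{lemma}

\noindent{\bf Proof.} By splitting $P$ into two factors and conjugating one, we may assume that all zeros lie in $\{\im z\le0\}$. Then $|P(v+w)|\le|P(v+\re w+\ii|w|)|$, as one sees for each linear factor. The segment from $v$ to $v+\re w+\ii|w|$ has length at most $2|w|$ and lies in the cone $\Gamma_v=\{|\re z-v|\le\im z\}$. So the inequality holds at $v$ if $\Theta=P'/P$ satisfies $|\Theta|\le\lambda:=\delta/2$ on $\Gamma_v$.

In the upper half-plane $\im\Theta\le0$. Hence the rational function $Q=\Theta/(\Theta-\ii\lambda)$ satisfies $|Q|^2\le\re Q$ there, and in particular $|Q|\le1$. Since $Q(z)\sim\ii k/(\lambda z)$ at infinity, it belongs to the Hardy space $H^2$, and contour integration gives
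$$\int_{\mathbb R}|Q|^2\le\int_{\mathbb R}\re Q=\pi k/\lambda.$$
The nontangential maximal function of an $H^2$ function has $L^2$ norm at most a constant times that of its boundary values (Garnett, 1981, Chapter II). As $|\Theta|>\lambda$ implies $|Q|>1/2$, Chebyshev's inequality finishes the proof. \hfill$\Box$

\begin{lemma}\label{growth}
There are a set $\mathcal N$ of logarithmic density one and numbers $\delta_n\to0$ such that, for $v=\log n$ and $n\to\infty$ in $\mathcal N$,
\begin{equation}\label{reg}
\log|U(v)|=o(v),\qquad|U(v+w)|\le Ce^{\delta_n|w|}|U(v)|\quad(w\in\mathbb C,\ |w|\le v/2).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} By (\ref{g1}), a multiple $U_0$ of $U(z)/(1+z)^{r+1}$ is bounded by $1$ on $\{\re z\ge0\}$. It is enough to prove (\ref{reg}) for $U_0$.

i). There is no $\epsilon>0$ such that $|U_0(z)|\le e^{-\epsilon\re z}$ throughout the half-plane. Otherwise $g_0$ and $g_1$ are $\mathcal O((1+|z|)^{r+1}e^{-(\rho^2/2+\epsilon)\re z})$ there. They are the Laplace transforms of the images of $T$ and $\ii\xi T$ under $\xi\mapsto\xi^2/2$. By the Paley--Wiener--Schwartz theorem (H\"ormander, 1983, Theorem 7.3.1), both images vanish on $(-\infty,\rho^2/2+\epsilon)$. A smooth even function is a smooth function of $\xi^2$ (Whitney, 1943). So each test function supported in $\{\xi^2<\rho^2+2\epsilon\}$ equals $p_0(\xi^2/2)+\xi p_1(\xi^2/2)$, with test functions $p_0,p_1$ supported in that half-line. Thus $T$ vanishes on $\{\xi^2<\rho^2+2\epsilon\}$, which contradicts Lemma \ref{heat}.

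ii). We show that $\max_{[V,1.1V]}\log|U_0|=o(V)$ as $V\to\infty$. Let $\varpi$ be the harmonic measure of $[1,1.1]$ in the right half-plane slit along this segment. If $|U_0|\le e^{-\epsilon V}$ on $[V,1.1V]$, the two-constants theorem gives $\log|U_0(z)|\le-\epsilon V\varpi(z/V)$. By reflection and Hopf's lemma, $V\varpi(z/V)\to c\re z$ with $c>0$. In view of i), this cannot happen for a fixed $\epsilon$ and arbitrarily large $V$.

iii). Choose $z_0\in[V,1.1V]$ with $|U_0(z_0)|\ge e^{-\epsilon V}$, where $0<\epsilon=\epsilon(V)\to0$. By Jensen's formula on $\{|z-z_0|\le V\}$, the function $U_0$ has $k\le\epsilon V/\log2$ zeros in $\{|z-z_0|\le V/2\}$. Let $P$ be the monic polynomial with these zeros. Then $|P|\ge(V/2)^k$ on $\{|z-z_0|=V\}$, and $|P(z_0)|\le(V/2)^k$. Hence $-\log|(V/2)^kU_0/P|$ is nonnegative and harmonic on $\{|z-z_0|<V/2\}$, and it is at most $\epsilon V$ at $z_0$. By Harnack's inequality its gradient is at most $C\epsilon$ on $\{|z-z_0|\le V/4\}$.

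Apply Lemma \ref{poly} with $\delta=\sqrt\epsilon$. For $v\in[V,1.1V]$ outside a set of measure $C\sqrt\epsilon\,V$,
$$|U_0(v+w)|\le e^{C\sqrt\epsilon|w|}|U_0(v)|,\qquad|w|\le0.15V.$$
Taking $v+w=z_0$ gives $|U_0(v)|\ge e^{-C\sqrt\epsilon V}$. Since $|U_0|\le1$, the displayed inequality then extends to $|w|\le v$, with a larger $C$.

iv). Taking $V=1.1^l$, $l\in\mathbb N$, we obtain a set $\mathcal E\subset[0,\infty)$ of density one on which these two estimates hold. By Cauchy's estimate, $U_0(v')/U_0(v)\to1$ uniformly for $|v'-v|\le1$ as $v\to\infty$ in $\mathcal E$. So (\ref{reg}) holds on $\mathcal N=\{n:\operatorname{dist}(\log n,\mathcal E)<1\}$. If $n\notin\mathcal N$, then $[\log n,\log(n+1)]$ does not meet $\mathcal E$. Hence $\mathcal N$ has logarithmic density one. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm1}}
By the orthogonality of the projections and Lemma \ref{crude},
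$$\Var S_n=\sum_{j=1}^n\|\Pj_jS_n\|^2\le Cn(\log2n)^r\Big(\sum_{h<n}\psi(h)\Big)^2=n^{1+(1-\rho^2)^++o(1)}.$$
Similarly $|\Cov(K(X_t),K(X_{t+h}))|\le C(\log2t)^r\sum_i\psi(i)\psi(i+h)$. This gives the last assertion, since $\psi$ is summable for $\rho>1$.

For the lower bound fix $\theta\in(0,1/2)$ and put $H=[n^{1-\theta}]$. Let $L=H$ if $\rho<1$, and $L=[n^\theta]$ if $\rho\ge1$. In both cases
\begin{equation}\label{sum}
\sum_{h\le2H}|a_h|(L+h)^{-\rho^2/2}\le L^{(1-\rho^2)/2}n^{o(1)}.
\end{equation}
Let $n-2H\le j\le n-H$ and $v=\log j$. For $0\le h\le n-j$ put
$$Y_h=X_{j+h,L+h},\qquad\tau_h=v-\Var Y_h=\log(L+h)+\mathcal O(n^{-\theta}).$$
We test $S_n$ against $\zeta=\varepsilon_jg(\tau_0,Y_0)$. It satisfies $\Pj_j\zeta=\zeta$ and $\|\zeta\|\le L^{-\rho^2/2}n^{o(1)}$. We have $\E[\zeta K(X_t)]=0$ for $t<j$, and
$$\E(\varepsilon_jK(X_{j+h})|\F_{j-L})=J_{L+h,h}(Y_h).$$
Apply (\ref{g3}), then (\ref{lind}), then (\ref{F}), and add the errors by (\ref{sum}). This gives
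\begin{equation}\label{test}
\E[\zeta S_n]=\sum_{h=0}^{n-j}a_hF_v(\gamma_h)+\mathcal O\big(L^{1/2-\rho^2}n^{-\theta/2+o(1)}\big),\qquad\gamma_h=\sum_{L\le i<j}a_ia_{i+h}\ge0.
\end{equation}
Only finitely many $a_h$ are negative. By (\ref{g1}) and (\ref{F}), each of their terms has size at most $L^{-\rho^2}n^{o(1)}$, which is absorbed by the error. The other terms are nonnegative. For $h\le L$ we have $\gamma_h\ge v-\log L-C_1$, with a constant $C_1$.

As $\mathcal N$ has logarithmic density one, we can choose $w\in\log\mathcal N$ with $w\ge\log L+C_1+1$ and $w=\log L+o(\log n)$. The function $F_v$ is nondecreasing on $[0,\infty)$. So for $h\le L$, by (\ref{F}), (\ref{dens}) and (\ref{reg}),
\begin{align*}
F_v(\gamma_h)&\ge F_v(v-w+1)=\E g(w-1,\sqrt{v-w+1}\,N)^2\\
&\ge v^{-1/2}F_w(1)\ge v^{-1/2}\{g_0(w)^2+g_1(w)^2\}=L^{-\rho^2}n^{o(1)}.
\end{align*}
By (\ref{test}), $\E[\zeta S_n]\ge L^{1/2-\rho^2}n^{-o(1)}$. Thus $\|\Pj_jS_n\|\ge L^{(1-\rho^2)/2}n^{-o(1)}$. Summing over $j$ gives $\Var S_n\ge HL^{1-\rho^2}n^{-o(1)}$. The exponent of $n$ tends to $(1-\theta)(2-\rho^2)$ if $\rho<1$, and to $1-\theta\rho^2$ if $\rho\ge1$. Let $\theta\downarrow0$. \hfill$\Box$

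\subsection{Proof of Theorem \ref{thm2}}\label{pf2}
i). \emph{The limit processes.} For $k\ge1$ and $y>\eta$ we have $\E f_j^{(k)}(G_\eta(y))=f_j^{(k)}(0)(y/\eta)^{-\rho^2/2}$. So the $k$th Wiener kernel of the expression in (\ref{Z}) is
$$\frac{f_j^{(k)}(0)}{k!}\int_0^uy^{-\rho^2/2}\prod_{l=1}^k(y-z_l)^{-1/2}I(0<z_l<y-\eta)\,dy.$$
The integral increases as $\eta\downarrow0$. For $y<y'$ let
$$R(y,y')=\int_0^y(y-z)^{-1/2}(y'-z)^{-1/2}dz=\log\frac{(\sqrt y+\sqrt{y'})^2}{y'-y}.$$
Fix $\beta\in(\rho^2,1)$. Then $f_j^{(k)}(0)^2\le C\beta^k$. For an increment over $[u',u]\subset[0,1]$, the limiting kernels therefore give a variance of at most
$$C\iint_{u'<y<y'<u}(yy')^{-\rho^2/2}e^{\beta R(y,y')}\,dy\,dy'\le C(u-u')^{2-\beta}.$$
Here we bounded the integrand by $C\{(y'-u')/(y-u')\}^{\rho^2/2}(y'-y)^{-\beta}$. So (\ref{Z}) converges in $L^2$, and Kolmogorov's criterion gives continuous versions. Only odd $k$ occur in $Z_1$, and only even $k$ in $Z_2$. Hence $Z_1$ and $Z_2$ are uncorrelated. The term $k=j$ shows that $\Var Z_j(1)>0$.\\

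ii). \emph{The Hermite coefficients.} From now on $n\to\infty$ in $\mathcal N$ and $v=\log n$. By (\ref{g2}) and (\ref{reg}),
$$c_{k+1,n}=g_k(v)+o(b_n)\quad(k=0,1),\qquad b_n\sim e^{-\rho^2v/2}|U(v)|=n^{-\rho^2/2+o(1)}.$$
Cauchy's estimate on circles of large fixed radius and (\ref{reg}) give $U^{(l)}(v)=o(|U(v)|)$ for each $l\ge1$. Since $g_{k+2}=2g_k'$, it follows that
\begin{equation}\label{rec}
g_{k+2}(v)=-\rho^2g_k(v)+o(b_n)\qquad\text{for each fixed }k\ge0.
\end{equation}

Fix $\nu\in(\rho^2/2,1/2)$. By (\ref{reg}), $|g_0(v+w)|+|g_1(v+w)|\le Ce^{\nu|w|}b_n$ for $|w|\le v/2$. Cauchy's estimate for the $l$th derivative with radius $l/\nu$, together with Stirling's formula, gives
\begin{equation}\label{coef}
g_k(v)^2\le C(k+1)(2\nu)^kb_n^2,\qquad0\le k\le\nu v.
\end{equation}
Choose $\theta>0$ with $(2\theta)^\nu\le e^{-2}$. We have $F_v(v)=\E g(0,\sqrt vN)^2\le Cv^r$. So for $0\le s\le2\theta v$,
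\begin{equation}\label{tail}
\sum_{k>\nu v}\frac{s^k}{k!}g_k(v)^2\le(2\theta)^{\nu v}F_v(v)\le Cv^re^{-2v}=o(b_n^2).
\end{equation}
Consequently
\begin{equation}\label{Fb}
F_v(s)\le C(1+s)e^{2\nu s}b_n^2,\qquad0\le s\le2\theta v.
\end{equation}

iii). \emph{The projections.} We claim that, for every $\nu\in(\rho^2/2,1/2)$,
\begin{equation}\label{sharp}
\|\Pj_{t-h}K(X_t)\|\le Cb_nn^\nu(h+1)^{-1/2-\nu},\qquad0\le h<t\le n.
\end{equation}
For $h\le n^{1-\theta}$ this follows from Lemma \ref{crude}, because $(n/(h+1))^{\nu-\rho^2/2}$ absorbs a factor $n^{o(1)}$.

Let $h>n^{1-\theta}$. Put $s=\Var X_{n,h}=\log(n/h)+\mathcal O(1/h)$ and $s'=\Var X_{t,h+1}\le s$. By (\ref{proj}),
$$\|\Pj_{t-h}K(X_t)\|^2\le a_h^2\int_0^1\E\big[\varepsilon_{t-h}^2K_h'(X_{t,h+1}+ya_h\varepsilon_{t-h})^2\big]\,dy.$$
In the expectation, replace $K_h'$ by $g(v-s,\cdot)$ using (\ref{g2}), remove $ya_h\varepsilon_{t-h}$ using (\ref{g1}), and apply (\ref{lind}). Each step costs at most $h^{-\rho^2-1/2}n^{o(1)}\le b_n^2(n/h)^{\rho^2}$. By Jensen's inequality, (\ref{dens}) and (\ref{Fb}), what remains is
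\begin{align*}
\E g(v-s,\sqrt{s'}N)^2&\le\E g(v-s-1,\sqrt{s'+1}\,N)^2\\
&\le\sqrt{s+1}\,F_v(s+1)\le C(1+s)^{3/2}e^{2\nu s}b_n^2.
\end{align*}
Starting with a slightly smaller $\nu$ removes the factor $(1+s)^{3/2}$. This proves (\ref{sharp}).

Let $m+l\le n$. In $\sum_j\|\Pj_j(S_{m+l}-S_m)\|^2$, treat separately the indices $j>m-l$ and $j\le m-l$. By (\ref{sharp}),
\begin{equation}\label{tight}
\|S_{m+l}-S_m\|^2\le Cb_n^2n^{2\nu}\Big(l\cdot l^{1-2\nu}+l^2\sum_{h\ge l}h^{-1-2\nu}\Big)\le Cn^2b_n^2(l/n)^{2-2\nu}.
\end{equation}
This gives the upper bound in (\ref{bn}). Since $2-2\nu>1$, it also reduces the weak convergence to that of the finite dimensional distributions (Billingsley, 1999, Theorem 13.5).

Fix $\eta\in(0,1)$ and let $L=[\eta n]$. For fixed $h$ the variables $\Pj_{t-h}K(X_t)$ are orthogonal in $t$. Summing (\ref{sharp}) over $h<L$, we get for $m\le n$
\begin{equation}\label{red}
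\Big\|S_m-\sum_{L<t\le m}\{K_L(X_{t,L})-\E K_L(X_{t,L})\}\Big\|\le Cnb_n\eta^{1/2-\nu}.
\end{equation}

iv). \emph{Identification of the limit.} Suppose that $(c_{1,n},c_{2,n})/b_n\to(\alpha_1,\alpha_2)$, and put $f=\alpha_1f_1+\alpha_2f_2$. Then $f'(0)=\alpha_1$, $f''(0)=\alpha_2$ and $f'''=-\rho^2f'$. By (\ref{rec}), $g_k(v)/b_n\to f^{(k+1)}(0)$ for each $k$. Let $s=\log(n/L)$, which tends to $\log(1/\eta)$. By (\ref{coef}), (\ref{tail}) and dominated convergence,
$$\E\Big[\frac{g(v-s,\sqrt sN)}{b_n}-e^{\rho^2s/2}f'(\sqrt sN)\Big]^2=\sum_{k\ge0}\frac{s^k}{k!}\Big[\frac{g_k(v)}{b_n}-f^{(k+1)}(0)\Big]^2\to0.$$
Integrating in $x$ and using (\ref{g2}), we obtain
$$\Delta_n(x):=\frac{K_L(x)-K_L(0)}{b_n}\to\eta^{-\rho^2/2}f(x)\qquad\text{locally uniformly.}$$

The variables $X_{t,L}$, $L<t\le n$, are bounded in $L^3$. So the variables $\Delta_n(X_{t,L})$ are tight. Their variances are bounded, as is seen by summing the squares of (\ref{sharp}) over $h\ge L$. Hence they are bounded in $L^2$. Also $|f(x)|\le C(1+x^2)$. By uniform integrability,
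\begin{equation}\label{L1}
\max_{L<t\le n}\E|\Delta_n(X_{t,L})-\eta^{-\rho^2/2}f(X_{t,L})|\to0.
\end{equation}

By the Lindeberg--Feller theorem, the finite dimensional distributions of $X_{[ny],L}$, $\eta\le y\le1$, converge to those of $G_\eta(y)$. From (\ref{lp}), $\|X_{t,L}-X_{t',L}\|^2\le C_\eta|t-t'|/n$. Since $|f'(x)|\le1+|x|$, this gives $\E|f(X_{t,L})-f(X_{t',L})|\le C_\eta(|t-t'|/n)^{1/2}$. The same bound holds for $G_\eta$. Approximation by Riemann sums on a fixed grid now shows that
$$\frac1n\sum_{L<t\le nu}f(X_{t,L})\to\int_0^uf(G_\eta(y))\,dy$$
in finite dimensional distributions, with convergence of the means. Combine this with (\ref{L1}) and (\ref{red}), and let $\eta\downarrow0$. The limit is $\alpha_1Z_1+\alpha_2Z_2$.

Finally, $\Var(\alpha_1Z_1(1)+\alpha_2Z_2(1))\ge\min_j\Var Z_j(1)>0$. Fatou's lemma along subsequences gives the lower bound in (\ref{bn}). \hfill$\Box$

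\subsection{Proof of Theorem \ref{thm3}}
By Theorem \ref{thm1}, $\sigma_n^2:=\Var S_n=n^{1+o(1)}$. So errors which gain a power of $n$ are negligible. Let $L=[n^{1/2}]$ and $H=[n^\theta]$, where $\theta>0$ is fixed and small enough for the estimates below. Let $p$ be as in Lemma \ref{crude}.\\

i). \emph{Martingale approximation.} The variables $D_j=\sum_{h\le H}\Pj_jK(X_{j+h})$, $j\le n$, are martingale differences with $\|D_j\|_p\le n^{o(1)}$. We have
$$S_m-\sum_{j\le m}D_j=\sum_{h>H}\ \sum_{1\le j\le m-h}\Pj_jK(X_{j+h})-\sum_{h\le H}\ \sum_{(m-h)^+<j\le m}\Pj_jK(X_{j+h}).$$
By Doob's inequality, the maximum over $m\le n$ of the absolute value of the first term has $L^2$ norm at most $n^{1/2+o(1)}\sum_{h>H}\psi(h)$. That of the second term has $L^p$ norm at most $Hn^{1/p+o(1)}$. Both are $\mathcal O(n^{1/2-c})$. In particular $\sum_{j\le n}\E D_j^2\sim\sigma_n^2$. Also $\|\max_j|D_j|\|\le n^{1/p+o(1)}=o(\sigma_n)$. By the martingale invariance principle (McLeish, 1974, Theorem 3.2), it remains to show that
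\begin{equation}\label{qv}
\sigma_n^{-2}\sum_{j\le nu}D_j^2\to u\qquad\text{in probability.}
\end{equation}

ii). \emph{Reduction to a function of one variable.} For $j>2L$ we have $\E(D_j^2|\F_{j-L})=\mathcal D(Y_0,\dots,Y_H)^2$, where $Y_h=X_{j+h,L+h}$ and
$$\mathcal D(x_0,\dots,x_H)=\Big\|\sum_{h\le H}\Pj_LK(x_h+X_{L+h})\Big\|\le n^{o(1)}\sum_{h\le H}\psi(h)(1+|x_h|)^r.$$
By the triangle inequality, $|\mathcal D(x_0,\dots,x_H)-\mathcal D(x_0,\dots,x_0)|$ is at most
\begin{equation}\label{mod}
\sum_{h=1}^H\|K_h(x_h+X_{L+h,h})-K_h(x_0+X_{L+h,h})\|.
\end{equation}
By (\ref{cf}), for large $l$,
\begin{equation}\label{smooth}
\int(1+|\xi|)^3\prod_{l\le i<2l}|\varphi(a_i\xi)|\,d\xi\le C.
\end{equation}
With $l=[L/2]$, this shows that the densities of the variables $X_{L+h,h}$ are uniformly bounded.

Split $K$ into its restrictions to $[-H,H]$ and to the complement. For the first part use Plancherel's theorem and $|\varphi(a_0\xi)(e^{\ii\xi y}-1)|\le C|y|^{c_0}$. It contributes at most $CH^{r+1/2}|x_h-x_0|^{c_0}$ to the $h$th term of (\ref{mod}). Now substitute $x_h=Y_h$ and take $L^2$ norms. By Jensen's inequality and the moments of order $2r+3$, the second part contributes at most $H^{-3/2}n^{o(1)}$ to each term. Since $\|Y_h-Y_0\|\le CH/L$,
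$$\|\mathcal D(Y_0,\dots,Y_H)-\mathcal D(Y_0,\dots,Y_0)\|\le CH^{r+3/2}(H/L)^{c_0}+H^{-1/2}n^{o(1)}=\mathcal O(n^{-c}).$$

Put $q_0(x)=\mathcal D(x,\dots,x)^2I(|x|\le H)$ and $q(x)=\E q_0(x+X_{2L,L})$. These functions depend on $n$ but not on $j$. The truncation costs $H^{-3}n^{o(1)}$ in $L^1$. Therefore
$$\|\E(D_j^2|\F_{j-2L})-q(X_{j,2L})\|_1=\mathcal O(n^{-c}).$$
The variables $D_j^2-\E(D_j^2|\F_{j-2L})$ are martingale differences along each residue class modulo $2L$. By the inequality of von Bahr and Esseen (1965) in $L^{p/2}$, their partial sums have norm at most $L(n/L)^{2/p}n^{o(1)}$. Hence, for $m\le n$,
\begin{equation}\label{qsum}
\Big\|\sum_{j\le m}D_j^2-\sum_{n^{3/4}<j\le m}q(X_{j,2L})\Big\|_1=\mathcal O(n^{1-c}).
\end{equation}
We have $0\le q(x)\le n^{o(1)}(1+|x|)^{2r}$. By (\ref{smooth}), $q$ and its first three derivatives are bounded by $C\int q_0\le H^{2r+1}n^{o(1)}$. So by (\ref{lind}), the means and mixed second moments of the variables $q(X_{j,2L})$ differ by $\mathcal O(n^{-c})$ from those of $Q_j=q(\tilde X_{j,2L})$.\\

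iii). \emph{Concentration.} Let $\mu_j=\E Q_j$. By (\ref{dens}), $\mu_j\le2\mu_n$ for $n^{3/4}<j\le n$. So (\ref{qsum}) and $\sigma_n^2=n^{1+o(1)}$ give $\mu_n=n^{o(1)}$.

Fix $\eta>0$. For $\eta n\le j\le n$, the variance of $\tilde X_{j,2L}$ is $\frac12\log n+\mathcal O(1)$. On $\{|x|\le\epsilon\log n\}$, the ratio of its density to that of $\tilde X_{n,2L}$ lies between $e^{-C_\eta\epsilon^2}$ and $1+o(1)$. The complement contributes $\mathcal O(n^{-c(\epsilon)})$ to $\mu_j$ and $\mu_n$. As $\epsilon$ is arbitrary, $\mu_j/\mu_n\to1$ uniformly in this range. It follows that $\sigma_n^2\sim n\mu_n$.

For $\eta n\le j<j'\le n$, the correlation $\varrho$ of $\tilde X_{j,2L}$ and $\tilde X_{j',2L}$ satisfies
$$0\le\varrho\le C\log\{2n/(j'-j)\}/\log n.$$
The hypercontractive inequality of Nelson (1973) gives $\E Q_jQ_{j'}\le\|Q_j\|_{1+\varrho}\|Q_{j'}\|_{1+\varrho}$. Since $Q_j\ge0$, H\"older's inequality gives $\|Q_j\|_{1+\varrho}\le\mu_j(\|Q_j\|/\mu_j)^{2\varrho}$. Here $\|Q_j\|/\mu_j=n^{o(1)}$. Thus
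$$\E Q_jQ_{j'}\le\mu_j\mu_{j'}\{2n/(j'-j)\}^{o(1)}.$$
Summing over $j$ and $j'$ shows that $\Var\sum_{\eta n\le j\le nu}Q_j=o(n^2\mu_n^2)$. The indices $j<\eta n$ contribute at most $(2\eta+o(1))\sigma_n^2$ in mean. With (\ref{qsum}), letting $\eta\downarrow0$ proves (\ref{qv}). \hfill$\Box$

\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}
The proof of Theorem \ref{thm2} used $\mathcal N$ only through (\ref{reg}). So we may take $\mathcal N=\mathbb N$ if $U(z)$ has a finite nonzero limit as $\re z\to\infty$.

Let $K$ be periodic. By (\ref{A}), $A_\rho=A(\rho)\ne0$. The distribution $T$ is a finite sum of point masses. As $\re z\to\infty$,
$$e^{\rho^2z/2}g_0(z)\to2\re(\ii\rho\hat K_{k_0}A_\rho),\qquad e^{\rho^2z/2}g_1(z)\to2\re(-\rho^2\hat K_{k_0}A_\rho).$$
These limits are not both zero. Corollary \ref{cor1} now follows from (\ref{g2}) and Theorem \ref{thm2}.

The Fourier transform of a nonzero positive tempered measure $\mu$ has $0$ in its support. Otherwise $\int|f|^2d\mu=0$ for every Schwartz function $f$ with spectrum close enough to $0$, and translating $f$ gives $\mu=0$. Apply this to $\pm K'$ if $K$ is monotone, and to $K''$ if $K$ is convex and not affine. In both cases $\rho=0$. For a polynomial the support is $\{0\}$. So $\tilde d=1/2$ by Theorem \ref{thm1}.

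For the call option, $K'(x)=\frac12+\frac12\operatorname{sgn}(x-x_*)$. Hence
$$g(z,x)=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int\frac{\chi(\xi)A(\xi)}{\ii\xi}\,e^{\ii\xi(x-x_*)-z\xi^2/2}\,d\xi.$$
Since $\chi A\in C^1$, both $g_0(z)-1/2$ and $g_1(z)$ are $\mathcal O((\re z)^{-1/2})$. So $U(z)\to1/2$ and $n^{-1}S_{[nu]}\Rightarrow Z_1(u)/2$. Restoring the scale $\kappa$ proves Corollary \ref{cor2}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{vBE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\it Ann. Math. Statist.} {\bf 36} 299--303.

\bibitem{Bi} Billingsley, P. (1999). {\it Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem{BM} Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. {\it J. Multivariate Anal.} {\bf 13} 425--441.

\bibitem{DG} Dittmann, I. and Granger, C. W. J. (2002). Properties of nonlinear transformations of fractionally integrated processes. {\it J. Econometrics} {\bf 110} 113--133.

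\bibitem{DM} Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. {\it Z. Wahrsch. Verw. Gebiete} {\bf 50} 27--52.

\bibitem{DK} Duffy, J. A. and Kasparis, I. (2021). Estimation and inference in the presence of fractional $d=1/2$ and weakly nonstationary processes. {\it Ann. Statist.} {\bf 49} 1195--1217.

\bibitem{FFGS} Forde, M., Fukasawa, M., Gerhold, S. and Smith, B. (2022). The Riemann--Liouville field and its GMC as $H\to0$, and skew flattening for the rough Bergomi model. {\it Statist. Probab. Lett.} {\bf 181} 109265.

\bibitem{Ga} Garnett, J. B. (1981). {\it Bounded Analytic Functions}. Academic Press.

\bibitem{HN} Hager, P. and Neuman, E. (2022). The multiplicative chaos of $H=0$ fractional Brownian fields. {\it Ann. Appl. Probab.} {\bf 32}. arXiv:2008.01385.

\bibitem{Ha} Hayman, W. K. (1956). Questions of regularity connected with the Phragm\'en--Lindel\"of principle. {\it J. Math. Pures Appl.} {\bf 35} 115--126.

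\bibitem{HH} Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. {\it Ann. Probab.} {\bf 25} 1636--1669.

\bibitem{Ho} H\"ormander, L. (1983). {\it The Analysis of Linear Partial Differential Operators I}. Springer.

\bibitem{Ju} Junnila, J. (2020). On the multiplicative chaos of non-Gaussian log-correlated fields. {\it Int. Math. Res. Not.} arXiv:1606.08986.

\bibitem{JSW} Junnila, J., Saksman, E. and Webb, C. (2020). Imaginary multiplicative chaos: moments, regularity and connections to the Ising model. {\it Ann. Appl. Probab.} {\bf 30} 2099--2164.

\bibitem{LRV} Lacoin, H., Rhodes, R. and Vargas, V. (2015). Complex Gaussian multiplicative chaos. {\it Comm. Math. Phys.} {\bf 337} 569--632.

\bibitem{MF} Macintyre, A. J. and Fuchs, W. H. J. (1940). Inequalities for the logarithmic derivatives of a polynomial. {\it J. London Math. Soc.} {\bf 15} 162--168.

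\bibitem{Mc} McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. {\it Ann. Probab.} {\bf 2} 620--628.

\bibitem{Ne} Nelson, E. (1973). The free Markoff field. {\it J. Funct. Anal.} {\bf 12} 211--227.

\bibitem{OP} Ould Haye, M. and Philippe, A. (2026). From nonstationarity to stationarity via $1/f$ noise: discrete Fourier transforms and sample mean asymptotics for testing. arXiv:2605.28339.

\bibitem{SS} Sang, H. and Sang, Y. (2017). Memory properties of transformations of linear processes. {\it Stat. Inference Stoch. Process.} {\bf 20} 79--103.

\bibitem{Ta} Taqqu, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. {\it Z. Wahrsch. Verw. Gebiete} {\bf 50} 53--83.

\bibitem{Wh} Whitney, H. (1943). Differentiable even functions. {\it Duke Math. J.} {\bf 10} 159--160.

\bibitem{Wu} Wu, W. B. (2006). Unit root testing for functionals of linear processes. {\it Econometric Theory} {\bf 22} 1--14.

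\end{thebibliography}
\end{document}
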